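\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\BB}{\mathbb{B}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\dint}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\bfseries Local Edgeworth expansions for edge counts in\\ high-dimensional random geometric graphs\\ with distance parameter $\delta\le\delta_0<1$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Join two points of a stationary Poisson process in $\RR^d$, $d\ge2$, if they are at most $\delta$ apart, and count the edges whose midpoint lies in the unit ball. If $\delta\le\delta_0<1$ and the mean is at least one, the point probabilities of this count are shown to have an Edgeworth expansion of any order, with constants that depend neither on the dimension nor on the intensity. When the mean diverges, this gives the asymptotically exact Wasserstein and Kolmogorov distances to the Gaussian law, and the asymptotically exact total variation distance to a discretized Gaussian law. The formulas are made explicit for $d\to\infty$ and $\delta=o(d^{-1/2})$. This includes the case $\delta=1/d$, for which Grygierek and Th\"ale proved an upper bound on the Wasserstein distance.
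\end{abstract}

\section{Introduction and main results}

Let $\eta$ be a stationary Poisson point process of intensity $\lambda>0$ in $\RR^d$, $d\ge2$, and let $\delta>0$. The random geometric graph has vertex set $\eta$, and two vertices are adjacent if they are at most $\delta$ apart; the standard reference is \cite{PenroseBook}. We study the number of edges with midpoint in the unit ball $\BB^d$,
\begin{equation}\label{eq:def}
\cE:=\frac12\sum_{(x,y)\in\eta^2_{\neq}}h(x,y),\qquad h(x,y):={\bf 1}\big\{\|x-y\|\le\delta,\ \|x+y\|\le2\big\}.
\end{equation}
Write $\kappa_d$ for the volume of $\BB^d$ and put
\[
N:=\kappa_d\lambda,\qquad D:=\kappa_d\lambda\delta^d .
\]
Thus $N$ is the mean number of vertices in $\BB^d$ and $D$ is the mean degree. Let $m$, $\sigma^2$ and $\mu_3$ be the mean, the variance and the third central moment of $\cE$. Put $\widetilde{\cE}:=(\cE-m)/\sigma$ and let $Z$ be a standard Gaussian random variable. Grygierek and Th\"ale \cite{GT} proved that, if $\delta=1/d$ and $ND\to\infty$ as $d\to\infty$, then the Wasserstein distance satisfies
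\begin{equation}\label{eq:GT}
d_W(\widetilde{\cE},Z)\le C\,N^{-1/2}\max\{1,D^{-1/2}\}
\end{equation}
for large $d$. Later work in growing dimension treats Poisson limits \cite{G1}, simplex counts with $d\delta\to0$ \cite{G2}, and sparse graphs for the $\ell_\infty$-distance \cite{BHRW}. Our aim is to approximate each single probability $\PP(\cE=k)$, and thereby to turn \eqref{eq:GT} into an asymptotic equality.

We begin with the moments. Let $\Lambda$ be the intensity measure of $\eta$, let $a(x):=\int h(x,y)\,\Lambda(\dint y)$, and define
\begin{equation}\label{eq:ABT}
A_j:=\int a^j\,\dint\Lambda,\qquad B:=\int a(x)h(x,y)a(y)\,\dint\Lambda^2,\qquad T:=\int h(x,y)h(y,z)h(z,x)\,\dint\Lambda^3 .
\end{equation}
Then $A_1=ND$, and Lemma \ref{lem:cluster} below gives
\begin{equation}\label{eq:moments}
m=\tfrac12A_1,\qquad \sigma^2=m+A_2,\qquad \mu_3=m+3A_2+A_3+3B+T .
\end{equation}
Errors will be expressed through
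\begin{equation}\label{eq:gammaeps}
\gamma:=\frac{\mu_3}{\sigma^3}\qquad\text{and}\qquad\eps:=\frac{1+D}{\sigma}.
\end{equation}
Let $\gamma_j$ be the $j$th cumulant of $\widetilde{\cE}$, so that $\gamma_3=\gamma$, and let $\varphi$ be the density of $Z$. The Edgeworth polynomials $P_\ell$ and the Edgeworth densities $\varphi_r$ are defined by
\begin{equation}\label{eq:edgeworth}
\sum_{\ell\ge0}P_\ell(z)s^\ell=\exp\Big(\sum_{j\ge3}\frac{\gamma_jz^j}{j!}s^{j-2}\Big),\qquad
\varphi_r:=\sum_{\ell=0}^rP_\ell\Big(-\frac{\dint}{\dint x}\Big)\varphi ,
\end{equation}
the first identity being one of formal power series in $s$. For example, $\varphi_0=\varphi$ and $\varphi_1(x)=\big(1+\frac\gamma6(x^3-3x)\big)\varphi(x)$. Finally, put $x_k:=(k-m)/\sigma$ for $k\in\ZZ$.

\begin{theorem}\label{thm:local}
Fix $\delta_0\in(0,1)$ and integers $r,b\ge0$. There are constants $C=C(\delta_0,r,b)$ and $\alpha=\alpha(\delta_0)>0$ with the following property. For all $d\ge2$, $\lambda>0$ and $\delta\in(0,\delta_0]$ such that $m\ge1$,
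\[
\big|\sigma\,\PP(\cE=k)-\varphi_r(x_k)\big|\le\frac{C\,\gamma\,\eps^r}{(1+|x_k|)^b}\qquad\text{for all }k\in\ZZ,
\]
and $\sigma^{-1}\le\gamma\le4\eps\le12\,m^{-\alpha}$.
\end{theorem}

The dimension may be fixed or grow at any speed, and the mean degree may be arbitrarily small or large. The case $r=1$ determines the error in the central limit theorem up to a factor $1+O(m^{-\alpha})$. We write $d_K$ and $d_{TV}$ for the Kolmogorov and the total variation distance.

\begin{theorem}\label{thm:exact}
Let $d\ge2$, $0<\delta\le\delta_0<1$ and $m\ge1$. Let $U$ be uniform on $[-\frac12,\frac12]$ and independent of $Z$, and let $Z_{m,\sigma}$ be the integer nearest to $m+\sigma Z$. Then
\begin{align*}
d_W(\widetilde{\cE},Z)&=(1+O(\eps))\;\EE\Big|\frac\gamma6(1-Z^2)+\frac U\sigma\Big|,\\
d_K(\widetilde{\cE},Z)&=(1+O(\eps))\;\frac1{\sqrt{2\pi}}\Big(\frac\gamma6+\frac1{2\sigma}\Big),\\
d_{TV}(\cE,Z_{m,\sigma})&=(1+O(\eps))\;\frac{1+4e^{-3/2}}{6\sqrt{2\pi}}\,\gamma ,
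\end{align*}
where the implied constants depend on $\delta_0$ only.
\end{theorem}

In a range containing the set-up of \cite{GT}, the right-hand sides reduce to functions of $N$ and $D$.

\begin{corollary}\label{cor:explicit}
Let $d\to\infty$, and let $\lambda$ and $\delta$ depend on $d$ in such a way that $\delta\sqrt d\to0$ and $ND\to\infty$. With $V:=ND(1+2D)$,
\[
d_W(\widetilde{\cE},Z)\sim\sqrt{\frac2V}\;\EE\Big|U+\frac{1+4D}6(1-Z^2)\Big|,
\]
\[
d_K(\widetilde{\cE},Z)\sim\frac{2(1+D)}{3\sqrt{\pi V}},\qquad
d_{TV}(\cE,Z_{m,\sigma})\sim\frac{(1+4e^{-3/2})(1+4D)}{6\sqrt{\pi V}} .
\]
\end{corollary}

All three expressions have the order of the right-hand side of \eqref{eq:GT}. If in addition $D\to\infty$, the first becomes $d_W(\widetilde{\cE},Z)\sim\frac83(2\pi eN)^{-1/2}$. Lemma \ref{lem:moments} supplies the constants when $\delta\sqrt d$ has a positive finite limit. The condition $m\to\infty$ is necessary for a Gaussian limit, since $\widetilde{\cE}\ge-\sqrt m$. We do not claim that the restriction $\delta\le\delta_0<1$ is optimal.

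Upper bounds on $d_W$ and $d_K$ for Poisson functionals are available in great generality from the Malliavin--Stein method; see \cite{LRP,ET,LPS}, the recent paper \cite{TY}, and \cite{RST} for geometric graphs in fixed dimension. Azmoodeh and Peccati \cite{AP} obtained Wasserstein lower bounds and applied them to edge counts in fixed dimension. Closest to Theorem \ref{thm:local} are the local limit theorems of Penrose and Peres \cite{PP}, which come without a rate, and the total variation bounds of Barbour and Xia \cite{BX}. Both papers treat geometric graphs in fixed dimension. We know of no earlier local limit theorem or Edgeworth expansion for $\cE$ in growing dimension. The expansion and the constants in Theorem \ref{thm:exact} have the same form as for sums of independent lattice variables, for which see \cite{Esseen45,Esseen58,Petrov}.

The proof uses Fourier inversion. Its main task is to bound the characteristic function of $\cE$ on all of $[-\pi,\pi]$, uniformly in $d$ and $\lambda$. Near the origin we use the Mayer expansion and O.~Penrose's tree identity \cite{OPenrose}, in the minimal spanning tree form of \cite{PY}. Away from the origin we combine Weyl's symmetrization, as used for quadratic statistics by G\"otze \cite{Goetze}, with Finner's inequality \cite{Finner}. This suffices unless the graph is extremely dense. In that case we condition on the points outside a half-space, after which $\cE$ is a linear statistic. Conditioning to gain independence is a familiar device in local limit theory \cite{DT,PP}.

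\medbreak

Section \ref{sec:prelim} collects notation and tools. Section \ref{sec:general} deals with arbitrary kernels taking the values $0$ and $1$. Theorem \ref{thm:local} is proved in Section \ref{sec:proof1}, and its consequences in Section \ref{sec:proof2}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

The closed ball with centre $x$ and radius $s$ is $\BB^d_s(x)$, and $\Phi$ is the distribution function of $Z$. We put $s_+:=\max\{s,0\}$, and $\sim$ means that the ratio tends to one. The letters $c$ and $C$ stand for positive constants that may change from line to line. The constant $c$ is always absolute. The constant $C$ may depend on $\delta_0$, $r$, $b$ and the orders of the derivatives involved, and on nothing else.

For integrable random variables $X,Y$, the distances $d_W(X,Y)$ and $d_K(X,Y)$ are the $L^1$-norm and the supremum norm of $x\mapsto\PP(X\le x)-\PP(Y\le x)$. For $d_W$ this agrees with the definition by Lipschitz test functions. For integer-valued variables, $d_{TV}(X,Y)=\frac12\sum_k|\PP(X=k)-\PP(Y=k)|$.

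\subsection{Poisson processes and two inequalities}

Let $\eta$ be a Poisson process whose intensity measure $\Lambda$ has finite total mass $|\Lambda|$. It consists of a Poisson number, with mean $|\Lambda|$, of independent points with law $\Lambda/|\Lambda|$. In particular, for measurable real $g$,
\begin{equation}\label{eq:charfunctional}
\Big|\EE\exp\Big(i\sum_{x\in\eta}g(x)\Big)\Big|=\exp\Big(-\int(1-\cos g)\,\dint\Lambda\Big).
\end{equation}
We use the following generalization of H\"older's inequality from \cite{Finner}.

\begin{proposition}[Finner]\label{prop:finner}
Let $\xi_1,\dots,\xi_p$ be independent random elements. For $i=1,\dots,n$ let $g_i$ be a bounded non-negative measurable function of $(\xi_j)_{j\in S_i}$, where $S_i\subset\{1,\dots,p\}$, and let $w_i>0$. If $\sum_{i:\,j\in S_i}w_i\le1$ for every $j$, then $\EE\prod_ig_i^{w_i}\le\prod_i(\EE g_i)^{w_i}$.
\end{proposition}

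We also need the Landau--Kolmogorov inequality. If $g$ is smooth on an interval of length at least one, then, with suprema over that interval,
\begin{equation}\label{eq:LK}
\sup|g^{(b)}|\le C\big(s^{-b}\sup|g|+s^b\sup|g^{(2b)}|\big),\qquad0<s\le1 .
\end{equation}
It follows from Taylor's formula on subintervals of length $s$ and the equivalence of norms on the polynomials of degree less than $2b$.

\section{General bounds for second-order $U$-statistics}\label{sec:general}

In this section $\eta$ is a Poisson process on $\RR^d$ with a finite non-atomic intensity measure $\Lambda$, and $h$ is any symmetric measurable function with values in $\{0,1\}$. Put
\[
F=F(\eta):=\frac12\sum_{(x,y)\in\eta^2_{\neq}}h(x,y),\qquad f(t):=\EE e^{itF},\qquad L(x):=\{y:h(x,y)=1\}.
\]
Let $D$ be any upper bound for $a(x)=\Lambda(L(x))$. The variable $F$ has moments of all orders, and we assume that it is not almost surely zero. The quantities $m,\sigma,\mu_3,x_k$ and those in \eqref{eq:ABT}, \eqref{eq:gammaeps} and \eqref{eq:edgeworth} now refer to $F$.

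\begin{lemma}\label{lem:cluster}
The identities \eqref{eq:moments} hold, and $\sigma^{-1}\le\gamma\le4\eps$. On the interval $|t|\le\frac1{6(1+D)}$ we have $f=e^S$ for a smooth function $S$ with $S(0)=0$ and
\begin{equation}\label{eq:Sbound}
|S^{(j)}(t)|\le C_j\,\mu_3\,(1+D)^{j-3},\qquad j\ge3,
\end{equation}
where $C_j$ depends on $j$ only.
\end{lemma}

\begin{proof}
Put $\zeta:=e^{it}-1$, so that $e^{ith}=1+\zeta h$. For a graph $G$ on $\{1,\dots,n\}$ with $|G|$ edges, let $h_G(y_1,\dots,y_n)$ be the product of $h(y_p,y_q)$ over its edges $\{p,q\}$. Define
\[
b_n(t):=\sum_{G\text{ connected}}\zeta^{|G|}\int h_G\,\dint\Lambda^n .
\]
Order the pairs $\{p,q\}$ linearly. Given a tree $\tau$ on $\{1,\dots,n\}$, call a pair outside $\tau$ redundant if it is the largest pair in the cycle that it closes with $\tau$. A connected graph has minimal spanning tree $\tau$ exactly if it consists of $\tau$ and some redundant pairs. Summing over the sets of redundant pairs gives
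\[
b_n(t)=\sum_\tau\int h_\tau\,(e^{it}-1)^{n-1}e^{itR_\tau}\,\dint\Lambda^n,
\]
where $R_\tau$ is the sum of $h(y_p,y_q)$ over the redundant pairs. Note that $n-1+R_\tau\le n^2$. By the Leibniz rule, the $j$th derivative of $(e^{it}-1)^{n-1}e^{itR_\tau}$ has modulus at most $n^{2j}|t|^{(n-1-j)_+}$ for $|t|\le1$.

The integral $\int h_\tau\,\dint\Lambda^n$ equals $A_1$ for $n=2$ and $A_2$ for $n=3$. For $n=4$ it equals $A_3$ or $B$, and $B\le A_3$ because $2a(x)a(y)\le a(x)^2+a(y)^2$. Integrating out a leaf costs a factor of at most $D$. Since there are $n^{n-2}\le e^nn!$ trees,
\begin{equation}\label{eq:bn}
\frac{|b_n^{(j)}(t)|}{n!}\le e^nn^{2j}\,|t|^{(n-1-j)_+}(1+D)^{(n-4)_+}(A_1+A_2+A_3),\qquad n\ge2,\ j\ge0 .
\end{equation}
As $e<6$, the series $S:=\sum_{n\ge2}b_n/n!$ and all its termwise derivatives converge absolutely and uniformly on the stated interval.

Decomposing graphs into their components gives the identity of formal power series
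\[
\sum_{n\ge0}\frac{z^n}{n!}\int\prod_{p<q}\big(1+\zeta h(y_p,y_q)\big)\,\dint\Lambda^n=\exp\Big(\sum_{n\ge1}\frac{z^n}{n!}b_n(t)\Big).
\]
Both series converge absolutely at $z=1$. There the left-hand side is $e^{|\Lambda|}f(t)$, and $b_1=|\Lambda|$. Hence $f=e^S$.

Listing the connected graphs with at most three edges, we find
\[
S(t)=\tfrac12A_1\zeta+\tfrac12A_2\zeta^2+\tfrac16(A_3+3B+T)\zeta^3+O(t^4),\qquad t\to0 .
\]
Expanding $\zeta$ in powers of $it$ yields \eqref{eq:moments}. Since $T\le A_2$ and $B\le A_3\le DA_2$, we obtain $\sigma^2\le\mu_3\le4(1+D)\sigma^2$, that is, $\sigma^{-1}\le\gamma\le4\eps$. Finally, $A_1+A_2+A_3\le2\mu_3$, and $(n-4)_+\le j-3+(n-1-j)_+$ for $j\ge3$. Summing \eqref{eq:bn} over $n$ therefore proves \eqref{eq:Sbound}.
\end{proof}

The next estimate holds on a whole period of $f$.

\begin{lemma}\label{lem:bulk}
For $|t|\le\pi$,
\[
|f(t)|\le\exp\big(-c\,m\min\{t^2,(1+D)^{-2}\}\big).
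\]
\end{lemma}

\begin{proof}
We may assume that $0<t\le\pi$. Let $\eta_0,\eta_1,\eta_2$ be independent Poisson processes with intensity measure $\Lambda/2$, and put $X(x):=\eta_1(L(x))-\eta_2(L(x))$. The variable $F$ has the law of $F(\eta_0)+F(\eta_1)+\sum_{x\in\eta_0}\eta_1(L(x))$. Conditioning on $\eta_0$ and using the Cauchy--Schwarz inequality, we get
\[
|f(t)|^2\le\EE\exp\Big(it\Big(F(\eta_1)-F(\eta_2)+\sum_{x\in\eta_0}X(x)\Big)\Big).
\]
Now condition on $\eta_1,\eta_2$ and apply \eqref{eq:charfunctional}. With $G(k):=\frac12(1-\cos tk)$ this gives
\begin{equation}\label{eq:weyl}
|f(t)|^2\le\EE\exp\Big(-\int G(X(x))\,\Lambda(\dint x)\Big).
\end{equation}

Put $M:=2(1+D)$. We claim that
\begin{equation}\label{eq:holder}
\log\EE\exp\Big(-\int G(X(x))\,\Lambda(\dint x)\Big)\le\frac1M\int\log\EE e^{-MG(X(x))}\,\Lambda(\dint x).
\end{equation}
Let $w_n:=|\Lambda|/n$. Apply the strong law of large numbers and Fubini's theorem to an independent sample from $\Lambda/|\Lambda|$. This yields a deterministic sequence $(y_i)$ such that $w_n\sum_{i\le n}g(y_i)\to\int g\,\dint\Lambda$ for each of the following functions: $g=h(\cdot,y)$, for $\Lambda$-almost every $y$; $g=G(X(\cdot))$, almost surely; and $g=\log\EE e^{-MG(X(\cdot))}$. Since $a\le D<M$, the set
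\[
E_n:=\Big\{y:w_n\sum_{i\le n}h(y_i,y)>M\Big\}
\]
satisfies $\Lambda(E_n)\to0$. Define $X_n$ as $X$, but with the points in $E_n$ deleted. The sets $L(y_1),\dots,L(y_n)$ cut the complement of $E_n$ into finitely many cells. The point counts of different cells are independent, and each cell lies in at most $M/w_n$ of these sets. Proposition \ref{prop:finner} gives
\[
\EE\exp\Big(-w_n\sum_{i\le n}G(X_n(y_i))\Big)\le\prod_{i\le n}\big(\EE e^{-MG(X_n(y_i))}\big)^{w_n/M}.
\]
Replacing $X_n$ by $X$ changes each expectation by at most $\Lambda(E_n)$. The expectations on the right are at least $e^{-M}$, and the exponents add up to $|\Lambda|/M$. So \eqref{eq:holder} follows as $n\to\infty$.

Let $j:=\lfloor\min\{\sqrt{1+D},\pi/t\}\rfloor\ge1$. From $|\sin ju|\le j|\sin u|$ we get $MG(k)\ge1-\cos jtk$. Also, $e^{-u}\le1-u/3$ on $[0,2]$, and $\EE\cos(sX(x))=e^{-a(x)(1-\cos s)}$. Therefore
\[
\log\EE e^{-MG(X(x))}\le-\tfrac13\big(1-e^{-a(x)(1-\cos jt)}\big).
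\]
Since $\frac12\min\{t\sqrt{1+D},\pi\}\le jt\le\pi$, we have $1-\cos jt\ge cv$ with $v:=\min\{(1+D)t^2,(1+D)^{-1}\}$. As $a(x)v\le1$, the last display is at most $-c\,a(x)v$. Inserting this into \eqref{eq:holder} and \eqref{eq:weyl} gives $2\log|f(t)|\le-c\,mv/(1+D)$, as required.
\end{proof}

Fix the absolute constant $c_0:=\min\{\frac16,\frac1{4C_3}\}$, with $C_3$ from \eqref{eq:Sbound}, and put
\[
\varrho:=\sup\Big\{|f(t)|:\frac{c_0}{1+D}\le|t|\le\pi\Big\}\in(0,1].
\]

\begin{proposition}\label{prop:general}
Suppose that $\sigma\ge1$ and $\eps\le3$. For all integers $r,b\ge0$ there is $C=C(r,b)$ such that
\[
\sup_{k\in\ZZ}\,(1+|x_k|)^b\,\big|\sigma\PP(F=k)-\varphi_r(x_k)\big|\le C\big(\gamma\eps^r+e^{-c/\eps^2}+\sigma\sqrt\varrho\,\big).
\]
\end{proposition}

\begin{proof}
Put $g(u):=\EE e^{iu(F-m)/\sigma}$ and $g_r(u):=\int e^{iux}\varphi_r(x)\,\dint x=e^{-u^2/2}\sum_{\ell\le r}P_\ell(iu)$. Fourier inversion gives
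\[
(ix_k)^b\big(\sigma\PP(F=k)-\varphi_r(x_k)\big)=\frac1{2\pi}\int_{-\pi\sigma}^{\pi\sigma}e^{-iux_k}g^{(b)}(u)\,\dint u-\frac1{2\pi}\int_\RR e^{-iux_k}g_r^{(b)}(u)\,\dint u .
\]
It suffices to bound the right-hand side for each $b\ge0$. We split the integrals at $u_0:=c_0/\eps\le\sigma/6$.

For $|u|\le u_0$, Lemma \ref{lem:cluster} gives $g(u)=e^{-u^2/2+\psi(u)}$, where $\psi(0)=\psi'(0)=\psi''(0)=0$ and
\begin{equation}\label{eq:psi}
\psi^{(j)}(0)=i^j\gamma_j,\qquad|\psi^{(j)}(u)|\le C_j\gamma\eps^{j-3},\qquad j\ge3 .
\end{equation}
For $0\le s\le1$ define
\[
\Psi(s,u):=\frac{su^3}2\int_0^1(1-v)^2\psi'''(vsu)\,\dint v ,
\]
which equals $s^{-2}\psi(su)$ for $s>0$. By \eqref{eq:edgeworth}, the Taylor coefficients of $s\mapsto e^{\Psi(s,u)}$ at zero are the numbers $P_\ell(iu)$. Hence
\begin{equation}\label{eq:taylor}
g(u)-g_r(u)=\frac{e^{-u^2/2}}{r!}\int_0^1(1-s)^r\,\partial_s^{r+1}e^{\Psi(s,u)}\,\dint s .
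\end{equation}
The choice of $c_0$ and the bound $\gamma\le4\eps$ give $|\Psi|\le C_3\gamma|u|^3/6\le u^2/4$. From \eqref{eq:psi} and $\eps\le3$ we also get
\[
|\partial_s^p\partial_u^q\Psi|\le C\gamma\eps^{(p-1)_+}(1+|u|)^{p+3},\qquad p,q\ge0 .
\]
Now $\partial_s^{r+1}\partial_u^qe^\Psi$ is $e^\Psi$ times a sum of products of such derivatives, and in each product the orders in $s$ add up to $r+1$. If $n\ge1$ factors have positive order in $s$, the product has modulus at most $C\gamma^n\eps^{r+1-n}(1+|u|)^C\le C\gamma\eps^r(1+|u|)^C$. Differentiating \eqref{eq:taylor}, we conclude that
\[
\int_{|u|\le u_0}|g^{(b)}-g_r^{(b)}|\,\dint u\le C\gamma\eps^r\int_\RR(1+|u|)^Ce^{-u^2/4}\,\dint u\le C\gamma\eps^r .
\]

By \eqref{eq:psi}, each cumulant $\gamma_j$ is bounded by a constant depending only on $j$. This has two consequences. First, the coefficients of the $P_\ell$ are bounded, so $\int_{|u|>u_0}|g_r^{(b)}|\,\dint u\le Ce^{-u_0^2/4}$. Second, the moments of $(F-m)/\sigma$ are bounded, so $|g^{(2b)}|\le C$. On the two intervals $u_0\le|u|\le\pi\sigma$, each of length at least one, we have $|g|\le\varrho$. Hence $|g^{(b)}|\le C\sqrt\varrho$ there: this is clear for $b=0$, and otherwise it follows from \eqref{eq:LK} with $s^{2b}=\varrho$. These intervals thus contribute at most $C\sigma\sqrt\varrho$.
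\end{proof}

\begin{remark}
The term $\sigma\sqrt\varrho$ cannot be dropped. If $h\equiv1$ and $D=|\Lambda|\to\infty$, then $\eps\to0$. But $F$ takes only the values $\binom n2$, so no local limit theorem holds. For very dense graphs the geometry of the kernel must therefore be used.
\end{remark}

\section{Proof of Theorem \ref{thm:local}}\label{sec:proof1}

We return to the kernel \eqref{eq:def}, with $\delta<1$. Here
\[
L(x)=\BB^d_\delta(x)\cap\BB^d_2(-x),
\]
so $a(x)\le D=\kappa_d\lambda\delta^d$, with equality for $\|x\|\le\frac12$. All counted edges have their endpoints in $\BB^d_2(0)$. We may thus restrict $\eta$ to this ball and apply Section \ref{sec:general} with $F=\cE$. The following bound loses factors exponential in $d$, but unlike Lemma \ref{lem:bulk} it keeps improving as $\lambda\to\infty$.

\begin{lemma}\label{lem:boundary}
For $|t|\le\pi$,
\[
|f(t)|\le2\exp\big(-c\,(\delta/24)^dD\min\{1,16^{-d}D^2t^2\}\big).
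\]
\end{lemma}

\begin{proof}
Fix a unit vector $\omega_0$ and let $H:=\{x:\langle x,\omega_0\rangle>1\}$. The midpoint of two points of $H$ lies outside $\BB^d$, so $L(x)\cap H=\emptyset$ for $x\in H$. Hence $\cE=F(\eta|_{H^c})+\sum_{x\in\eta\cap H}\eta|_{H^c}(L(x))$. Conditioning on $\eta|_{H^c}$ and using \eqref{eq:charfunctional}, we obtain
\[
|f(t)|\le\EE\exp\Big(-\int_H\big(1-\cos(t\,\eta(L(x)))\big)\,\Lambda(\dint x)\Big).
\]
Let $\nu$ be the uniform distribution on the unit sphere, and let $\Gamma$ be the set of unit vectors $\omega$ with $\|\omega-\omega_0\|\le\delta/2$. By the usual volume argument, $(1+4/\delta)^d$ or fewer such caps cover the sphere. So $\nu(\Gamma)\ge(\delta/6)^d$. For $\omega\in\Gamma$ and $u\ge1+\delta/4$ we have $u\omega\in H$, because $(1+\delta/4)(1-\delta^2/8)>1$. In polar coordinates, $\Lambda(\dint x)=Nd\,u^{d-1}\,\dint u\,\nu(\dint\omega)$. Jensen's inequality for the average over $\Gamma$ and rotation invariance now give
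\begin{equation}\label{eq:ray}
|f(t)|\le\EE\exp\Big(-\nu(\Gamma)Nd\int_{1+\delta/4}^{1+\delta/2}\big(1-\cos(t\,\eta(L(u\omega_0)))\big)\,\dint u\Big).
\end{equation}

We record three properties of the sets $L(u\omega_0)$, $u\ge1$.
\begin{itemize}
\item[(i)] They decrease in $u$. Indeed, if $y\in L(u\omega_0)$, then $0\le u-\delta\le\langle y,\omega_0\rangle\le2-u\le1$. Hence $\|y\pm u'\omega_0\|\le\|y\pm u\omega_0\|$ for $1\le u'\le u$.
\item[(ii)] Their measure $a(u\omega_0)$ vanishes at $u=1+\delta/2$. At $u=1+\delta/4$ it is at least $\theta:=4^{-d}D$, since the set then contains $\BB^d_{\delta/4}((1-\delta/2)\omega_0)$.
\item[(iii)] The function $u\mapsto a(u\omega_0)$ has Lipschitz constant at most $2dD/\delta$. Indeed, it is $\lambda$ times the volume of $\BB^d_\delta(2u\omega_0)\cap\BB^d_2(0)$. Shifting a ball of radius $\delta$ by a distance $s$ uncovers a volume of at most $\kappa_d(\delta^d-(\delta-s)_+^d)\le\kappa_dd\delta^{d-1}s$.
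\end{itemize}
By (i), the process $u\mapsto\eta(L(u\omega_0))$ has the law of $u\mapsto\Pi(a(u\omega_0))$, where $\Pi$ is a Poisson counting process of rate one. We substitute $s=a(u\omega_0)$ in \eqref{eq:ray} and use (ii), (iii) and $N\delta\ge D$. The result is
\[
|f(t)|\le\EE\exp\Big(-w\int_0^\theta\big(1-\cos(t\,\Pi(s))\big)\,\dint s\Big),\qquad w:=\tfrac12(\delta/6)^d .
\]

The assertion amounts to $|f(t)|\le2\exp(-cw\theta\min\{1,\theta^2t^2\})$. For $\theta<2$ this is trivial if $c$ is small. Let $\theta\ge2$ and $n:=\lfloor\theta/2\rfloor\ge\theta/4$. Outside an event of probability at most $e^{-\theta/8}$ we have $\Pi(\theta)>\theta/2$. In that case the integral is at least $\sum_{j=1}^n\xi_j(1-\cos jt)$, where the holding times $\xi_j$ of $\Pi$ are independent standard exponential variables. Therefore
\[
|f(t)|\le e^{-\theta/8}+\prod_{j=1}^n\frac1{1+w(1-\cos jt)}\le e^{-\theta/8}+\exp\Big(-\frac w2\sum_{j=1}^n(1-\cos jt)\Big).
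\]
If $n|t|\le\pi$, the last sum is at least $cn^3t^2$, because $1-\cos u\ge2u^2/\pi^2$ for $|u|\le\pi$. If $n|t|>\pi$, it is at least $n/2$, because
\[
\sum_{j=1}^n\cos jt=\frac{\sin((n+\frac12)t)}{2\sin(t/2)}-\frac12\le\frac\pi{2|t|}\le\frac n2 .
\]
This proves the lemma.
\end{proof}

Together, Lemmas \ref{lem:bulk} and \ref{lem:boundary} give a bound that is free of the dimension.

\begin{lemma}\label{lem:uniform}
For every $\delta_0<1$ there is $\alpha>0$ such that, whenever $\delta\le\delta_0$ and $m\ge1$,
\[
1\le\sigma\le2m,\qquad\eps\le3m^{-\alpha},\qquad\varrho\le2\exp(-c\,m^{2\alpha}).
\]
\end{lemma}

\begin{proof}
We have $D^2\le ND=2m\le N^2$ and $m\le\sigma^2\le m(1+2D)$, which gives the first claim. Choose $\beta>2$ with $\delta_0^{\beta-2}\le1/384$ and put
\[
\alpha:=\frac1{4(\beta+1)},\qquad K:=\max\{\delta^{-d},\delta^{\beta d}N\}.
\]
Then $K^{\beta+1}\ge N\ge\sqrt m$, so $K\ge m^{2\alpha}$. From $\sigma^2\ge m=\frac12\delta^{-d}D^2$ and $\sigma^2\ge A_2\ge2^{-d}ND^2$ we get $\sigma^2\ge KD^2/2$. Hence $\eps\le m^{-1/2}+(2/K)^{1/2}\le3m^{-\alpha}$.

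Let $c_0/(1+D)\le|t|\le\pi$. If $D\le1$, Lemma \ref{lem:bulk} gives $|f(t)|\le e^{-cm}$. If $D>1$, it gives $|f(t)|\le\exp(-c\,\delta^{-d})$. In the latter case $D|t|\ge c_0/2$, so Lemma \ref{lem:boundary} also gives
\[
|f(t)|\le2\exp\big(-c\,(\delta^2/384)^dN\big)\le2\exp(-c\,\delta^{\beta d}N).
\]
Taking the better of the two bounds, we obtain $|f(t)|\le2e^{-cK}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:local}]
The inequalities $\sigma^{-1}\le\gamma\le4\eps\le12m^{-\alpha}$ follow from Lemmas \ref{lem:cluster} and \ref{lem:uniform}. By Lemma \ref{lem:uniform}, Proposition \ref{prop:general} applies, and
\[
e^{-c/\eps^2}+\sigma\sqrt\varrho\le Cm\exp(-c\,m^{2\alpha})\le C\sigma^{-r-1}.
\]
Since $\gamma\ge\sigma^{-1}$ and $\eps\ge\sigma^{-1}$, this is at most $C\gamma\eps^r$.
\end{proof}

\section{Proofs of Theorem \ref{thm:exact} and Corollary \ref{cor:explicit}}\label{sec:proof2}

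\begin{proof}[Proof of Theorem \ref{thm:exact}]
Each of the three main terms is at least $c\gamma$; for the first, apply Jensen's inequality conditionally on $Z$. It is therefore enough to prove the formulas with an additive error $O(\gamma\eps)$. We shall use that $\sigma\ge1$, $\gamma\le12$ and $\sigma^{-2}\le\gamma/\sigma\le\gamma\eps$.

Let $I_k$ be the interval of length $1/\sigma$ centred at $x_k$. Theorem \ref{thm:local} with $r=1$ and $b=3$, together with the midpoint rule, gives
\begin{equation}\label{eq:cell}
\PP(\cE=k)=\int_{I_k}\varphi_1(x)\,\dint x+O\Big(\frac{\gamma\eps}{\sigma(1+|x_k|)^3}\Big).
\end{equation}
We have $\PP(Z_{m,\sigma}=k)=\int_{I_k}\varphi(x)\,\dint x$, and $x^3-3x$ changes sign inside at most three of the $I_k$. Hence
\[
d_{TV}(\cE,Z_{m,\sigma})=\frac\gamma{12}\int_\RR|x^3-3x|\,\varphi(x)\,\dint x+O(\gamma\eps).
\]
Since $(1-x^2)\varphi(x)$ is a primitive of $(x^3-3x)\varphi(x)$, the integral equals $(2+8e^{-3/2})/\sqrt{2\pi}$. This proves the third formula.

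Next put $\Phi_1(x):=\Phi(x)+\frac\gamma6(1-x^2)\varphi(x)$ and $Q(x):=\lfloor m+\sigma x\rfloor+\frac12-(m+\sigma x)$. Sum \eqref{eq:cell} over $k\le m+\sigma x$ if $x\le0$, and over $k>m+\sigma x$ if $x>0$. As $\varphi_1$ has integral one, in both cases
\[
\PP(\widetilde{\cE}\le x)=\Phi_1\big(x+Q(x)/\sigma\big)+O\big(\gamma\eps(1+|x|)^{-2}\big).
\]
Since $|Q|\le\frac12$, Taylor's formula turns this into
\begin{equation}\label{eq:cdf}
\PP(\widetilde{\cE}\le x)-\Phi(x)=J(x,Q(x))+O\big(\gamma\eps(1+|x|)^{-2}\big),\qquad J(x,v):=\Big(\frac\gamma6(1-x^2)+\frac v\sigma\Big)\varphi(x).
\end{equation}
For $|v|\le\frac12$ we have $|J(x,v)|\le J(0,\frac12)$ and $|\partial_xJ(x,v)|\le C\gamma(1+|x|)^{-2}$.

At the point $x_k$ nearest to zero, $Q(x_k)=\frac12$ and $J(x_k,\frac12)=J(0,\frac12)+O(\gamma/\sigma)$. So \eqref{eq:cdf} gives $d_K(\widetilde{\cE},Z)=J(0,\frac12)+O(\gamma\eps)$, which is the second formula.

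On each interval $[x_k,x_{k+1})$ the function $Q$ decreases linearly from $\frac12$ to $-\frac12$. Freezing the first argument of $J$ on these intervals, we find
\[
\int_\RR|J(x,Q(x))|\,\dint x=\frac1\sigma\sum_{k\in\ZZ}\EE|J(x_k,U)|+O(\gamma/\sigma)=\int_\RR\EE|J(x,U)|\,\dint x+O(\gamma/\sigma).
\]
With \eqref{eq:cdf}, this proves the first formula.
\end{proof}

It remains to evaluate the moments in high dimensions.

\begin{lemma}\label{lem:moments}
Suppose that $d\to\infty$ and $\frac12\delta\sqrt d\to s\in[0,\infty)$, the intensities being arbitrary. Let $Z_0,Z_1,Z_2$ be standard Gaussian and $\xi$ standard exponential, all independent. Put
\begin{align*}
p_1&:=\PP\big(\xi\ge s^2+s(Z_1-Z_0)\big),\\
p_2&:=\PP\big(\xi\ge s^2+s\max\{Z_1-Z_0,Z_2-Z_0\}\big),\\
p_3&:=\PP\big(\xi\ge s^2+s\max\{Z_1-Z_0,Z_2+Z_0\}\big).
\end{align*}
Then $\sigma^2\sim m(1+2p_1D)$ and $\mu_3\sim m\big(1+6p_1D+(2p_2+6p_3)D^2\big)$.
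\end{lemma}

\begin{proof}
Let $Y,Y_0,Y_1,Y_2$ be independent and uniform in $\BB^d$. The measure $h\,\dint\Lambda^2$ is $2m$ times the law of $(Y-\frac\delta2Y_0,Y+\frac\delta2Y_0)$, and $a(x)=D\,\PP(x+\frac\delta2Y_1\in\BB^d)$. With $W_j^\pm:=Y+\frac\delta2(Y_j\pm Y_0)$ it follows that
\begin{alignat*}{2}
A_2&=2mD\,\PP(W_1^-\in\BB^d),&\qquad A_3&=2mD^2\,\PP(W_1^-,W_2^-\in\BB^d),\\
T&\le2mD\,\PP(\|Y_1-Y_0\|\le1),&\qquad B&=2mD^2\,\PP(W_1^-,W_2^+\in\BB^d).
\end{alignat*}
Since $\|Y\|^d$ is uniform on $[0,1]$, the variable $\frac d2(1-\|Y\|^2)$ converges in distribution to $\xi$. By rotation invariance, the variables $\sqrt d\,\langle Y/\|Y\|,Y_j\rangle$, $j=0,1,2$, are independent of each other and of $Y$. Each is asymptotically standard Gaussian. Moreover, $\|Y_j\pm Y_0\|^2\to2$ in probability for $j=1,2$. Hence $T=o(mD)$, and the variables $\frac d2(\|W_j^\pm\|^2-1)$ converge jointly in distribution to $-\xi+s(Z_j\pm Z_0)+s^2$. These limits have no atoms. So the probabilities in $A_2$, $A_3$ and $B$ converge to the positive numbers $p_1$, $p_2$ and $p_3$. All terms in \eqref{eq:moments} are non-negative, and the claim follows however $D$ behaves.
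\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:explicit}]
Eventually $\delta\le\frac12$ and $m\ge1$, so Theorem \ref{thm:exact} applies, and $\eps\to0$ by Theorem \ref{thm:local}. In Lemma \ref{lem:moments} we have $s=0$ and thus $p_1=p_2=p_3=1$. This gives
\[
\sigma^2\sim\frac V2,\qquad\gamma\sigma=\frac{\mu_3}{\sigma^2}\sim\frac{1+6D+8D^2}{1+2D}=1+4D .
\]
The formulas for $d_K$ and $d_{TV}$ follow by substitution. For $d_W$, put $\ell:=\frac16\EE|1-Z^2|$. The function $v\mapsto\EE|U+\frac v6(1-Z^2)|$ on $(0,\infty)$ is $\ell$-Lipschitz and at least $\ell v$. It therefore preserves asymptotic equivalence, and we may replace $\gamma\sigma$ by $1+4D$ in its argument.
\end{proof}

\end{document}
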